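# The Range of Cooperation in Distributed Estimation from Relative and Absolute Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note bounds the number of communication rounds that a sensor network needs to estimate its state from relative and absolute measurements, with a mean square error within a factor $1+\varepsilon$ of the least-squares optimum. Let the noise be homogeneous, let $\gamma$ be the ratio of the relative to the absolute variance, and let $\Delta$ bound the degrees. For fixed $\gamma$ and $\varepsilon$, the bound of Rossi, Frasca, and Fagnani grows as $\Delta\log\Delta$, and acceleration still leaves a factor $\sqrt\Delta$. We prove that $O(\lceil 1/(\gamma\varepsilon)\rceil\log\Delta/\log\log\Delta)$ rounds with unrestricted messages suffice on every graph, and we give a version for heterogeneous noise. For Gaussian noise, small $\varepsilon$, and large $\Delta$, no algorithm improves this worst-case bound by more than a universal constant. If each link carries only one real number per round, an algorithm designed offline for the given network needs, for fixed $\gamma$ and $\varepsilon$, a number of rounds polylogarithmic in $\Delta$.**

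***Index Terms*—Sensor networks; Distributed estimation; Electrical networks; Locality.**

## I. Introduction

In many networks, each agent has to estimate its own state from a noisy reading of that state and from noisy comparisons with its neighbors. Vehicles that combine satellite positioning with measurements of mutual displacement are one example [1]. Items that receive both individual scores and pairwise ratings are another [2]. The least-squares estimate of one state involves all the measurements, so it is natural to ask how far information must travel for the error to be nearly optimal.

Rossi, Frasca, and Fagnani [3, Proposition 9], extending their work [4], proved that a gradient algorithm is within a factor $1+\varepsilon$ of the optimal mean square error after

$$\frac{\hat\nu^2}{2\tau}\log\frac{2\hat\nu^2}{\tau\varepsilon}$$

steps. Here $\hat\nu^2$ is the largest variance of an absolute measurement and $\tau$ is the step size. The graph enters through the restriction on $\tau$. If the absolute variances equal $\nu^2$, the relative variances equal $\gamma\nu^2$, and the largest degree is $\Delta$, then $\hat\nu^2/\tau>1+\Delta/\gamma$. Their paper closes by raising the question of how much cooperation is actually needed.

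In this note, we replace the dependence $\Delta\log\Delta$ by $\log\Delta/\log\log\Delta$. Our main result, Proposition 4, holds for all graphs and all variances. It concerns the estimate that an agent obtains by collecting the measurements near it, with messages of unrestricted size. For homogeneous Gaussian noise, the worst-case number of rounds of the best algorithm turns out to be

$$\Theta\left(\frac1{\gamma\varepsilon}\,\frac{\log\Delta}{\log\log\Delta}\right),$$

provided $\varepsilon$ is small and $\Delta$ exceeds an explicit polynomial in $1/\gamma$ and $1/\varepsilon$ (Corollary 6). On regular graphs the factor involving $\Delta$ disappears.

An exponential improvement in $\Delta$ is also possible with the bandwidth of the gradient algorithm, one real number per link and round. For fixed noise levels and tolerance, Proposition 9 achieves a number of rounds polylogarithmic in $\Delta$, using routes computed offline. A change of algorithm is unavoidable: the gradient algorithm can need order $\Delta$ steps, and its Chebyshev acceleration order $\sqrt\Delta$ (Example 1).

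To our knowledge, the earlier bounds that hold on all graphs and do not involve their size are polynomial in the condition number, and hence in $\Delta$. Such a bound for the Jacobi algorithm follows from [5], as observed in [3]. Chebyshev approximation gives the square root of the condition number [6]. Building on [7], Brown *et al.* [8] obtain this square-root rate for convex problems truncated to neighborhoods. Our local estimate is a truncation of that kind, and its convergence along growing subgraphs was studied for relative measurements in [9]. Distributed Laplacian solvers such as [10] need a number of rounds that grows with the size of the network. The rate $\log\Delta/\log\log\Delta$ is known from lower bounds for covering problems [11].

Our proofs use standard facts on networks and a summation in the spirit of mass transport [12]. The scalar algorithm borrows the idea of stopping walks at random terminals from [13] (see also [10]), and that of Monte Carlo smoothing along random paths from [14].

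*Paper organization:* Section II states the problem and Section III develops the electrical tools. Section IV proves the main bound and its optimality. Section V treats scalar messages, and Section VI lists open questions.

*Notation:* Vectors are identified with functions on the nodes, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector. The set of agents at distance at most $t$ from $i$ in the measurement graph is $B(i,t)$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

## II. Measurements and local estimates

We use the model of [3]. Let $\mathbb G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,N\}$, and let $\bar{\mathbf x}\in\mathbb R^N$ be unknown. Agent $i$ holds a measurement $x_i^0$ of $\bar x_i$, with variance $\nu_i^2>0$. Both ends of an edge $\{i,j\}$ hold one measurement of $\bar x_j-\bar x_i$, with variance $\sigma_{ij}^2>0$. The noises are additive, independent, and centered. We put

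$$m_i=\nu_i^{-2},\qquad c_{ij}=\sigma_{ij}^{-2},\qquad D_i=m_i+\sum_jc_{ij},$$

with $c_{ij}=0$ when $\{i,j\}\notin E$.

For $S\subseteq V$, define the symmetric matrix $M_S$ by

$$f^\top M_Sf=\sum_{y\in S}m_yf(y)^2+\sum_{\{y,z\}\subseteq S}c_{yz}\big(f(y)-f(z)\big)^2 .$$

The least-squares estimate based on the measurements within $S$ is unbiased and has covariance $G_S=M_S^{-1}$. For $S=V$ we write $M$ and $G$, and we denote the estimate by $\mathbf x^*$. Its error is $H_\infty=\operatorname{tr}(G)/N$. We call an estimate $\hat{\mathbf x}$ *$\varepsilon$-optimal* if

$$\sup_{\bar{\mathbf x}}\frac1N\,\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|_2^2<(1+\varepsilon)H_\infty .$$

For linear unbiased estimates this is the criterion of [3].

In one *round*, every agent may send a message to each neighbor. In $t$ rounds, agent $i$ can collect the measurements and variances within $B(i,t)$, solve that least-squares problem, and keep its own component. We call the result the *local estimate of radius $t$*. Its excess variance is

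$$s_i(t)=G_{B(i,t)}(i,i)-G(i,i).$$

Let $\hat\nu^2=\max_i\nu_i^2$, and let $\gamma>0$ be any number such that $\sigma_{ij}^2\ge\gamma\hat\nu^2$ on every edge. We also define

$$\rho=\frac{\max_iD_i}{\min_iD_i},\qquad \kappa=\hat\nu^2\max_iD_i,$$

so that $\rho\le\kappa$. For homogeneous variances $\nu^2$ and $\sigma^2$, we may take $\gamma=\sigma^2/\nu^2$. In terms of the extreme degrees, we then have $\rho=(\gamma+d_{\max})/(\gamma+d_{\min})$ and $\kappa=1+d_{\max}/\gamma$. The step size in [3] satisfies $\tau<1/\max_iD_i$, so the bound proved there is at best $\frac\kappa2\log\frac{2\kappa}\varepsilon$.

Let $\Lambda=\Lambda(\rho)$ be the least positive integer such that $\Lambda^\Lambda\ge\rho$. Then $\Lambda(1)=1$, and $\Lambda(\rho)\sim\log\rho/\log\log\rho$ as $\rho\to\infty$.

A common scaling of the variances does not affect relative errors. We therefore assume $\hat\nu^2=1/\gamma$, which gives

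$$c_{ij}\le1,\qquad \gamma\le m_i\le D_i\le\gamma\kappa. \tag{1}$$

## III. Electrical networks and random walks

Give each edge the conductance $c_{ij}$, and join each agent $i$ to a reference node $0$ by the conductance $c_{i0}=m_i$. Then $G(i,i)$ is the effective resistance between $i$ and $0$ [3]. We refer to [12] for the following facts.

The entries of $G_S$ are nonnegative. By Rayleigh's monotonicity law, $s_i(t)$ is nonnegative and nonincreasing in $t$. Moreover $G(j,j)\ge1/D_j$, so that

$$W:=\sum_{j\in V}\frac1{D_j}\le\operatorname{tr}(G). \tag{2}$$

The associated random walk $(X_n)$ moves from agent $y$ to agent $z$ with probability $P_{yz}=c_{yz}/D_y$. It is absorbed at $0$ with probability $m_y/D_y$. Unless stated otherwise, functions vanish at $0$. If $S$ contains $y$ and its neighbors, then $(M_Sf)(y)=D_y(f-Pf)(y)$. For a possibly randomized stopping time $T$, the *stopping distribution* is the vector $\mu(j)=\mathbb P(X_T=j)$, $j\in V$, whose sum is at most one.

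**Lemma 1** (Stopped walks)**.** *Let $B=B(i,t)$. Start the walk at $i$ and stop it no later than its first visit to distance $t$ from $i$. Then the stopping distribution satisfies*

$$s_i(t)\le\mu^\top G_B\,\mathbf e_i\qquad\text{and}\qquad s_i(t)\le\mu^\top G_B\,\mu .$$

*Proof.* Let $U$ be the difference between $G_B$ and the restriction of $G$ to $B\times B$. Every column $f$ of $U$ satisfies $f=Pf$ on $B(i,t-1)$. Optional stopping gives $\mathbf e_i^\top U=\mu^\top U$. Since $U$ is symmetric, $s_i(t)=\mu^\top U\mathbf e_i=\mu^\top U\mu$. Both bounds follow because $G$ has nonnegative entries. □

Different agents use different balls, and this prevents us from summing these bounds directly. We shall compare all of them with a single family of potentials.

Fix an integer $r\ge1$. For each agent $j$, take the network on $S_j=B(j,2r)$ and *reinforce* it by multiplying the conductances between $j$ and its neighbors by $1+D_j$. The resulting matrix is $M_{S_j}+D_jL_j$, where

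$$f^\top L_jf=\sum_{y\in V}c_{yj}\big(f(y)-f(j)\big)^2 .$$

Define

$$g_j=(M_{S_j}+D_jL_j)^{-1}\mathbf e_j,\qquad R_j=g_j(j),\qquad h_j=g_j/R_j,$$

and extend $g_j$ and $h_j$ by zero outside $S_j$. The maximum principle gives $0\le h_j\le1$. The unit current injected at $j$ all reaches the reference, so

$$\sum_{i\in V}m_i\,g_j(i)=1. \tag{3}$$

If $S_j$ contains $y$ and its neighbors, then

$$(h_j-Ph_j)(y)\ge c_{yj}\frac{D_j}{D_y}\big(1-h_j(y)\big)\ge0 . \tag{4}$$

Indeed, for $y\ne j$ the first relation is an equality, namely Kirchhoff's law at $y$. For $y=j$ it follows from $h_j\le1=h_j(j)$.

Each edge is reinforced by only two agents. For this reason, reinforcement has little effect on a well-spread distribution.

**Lemma 2** (Reinforced networks)**.** *Let $B=B(i,3r)$. Let $\mu\ge0$ be supported on $B(i,r)$, with sum at most one and $\mu(j)D_j\le\theta$ for all $j$. Then*

$$\mu^\top G_B\,\mu\le(1+2\theta)\sum_j\mu(j)R_j .$$

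*Proof.* Put $f=G_B\mu$ and $\mathcal E=\mu^\top f=f^\top M_Bf$. For $j\in B(i,r)$ we have $S_j\subseteq B$. The Cauchy–Schwarz inequality for the matrix $M_{S_j}+D_jL_j$ therefore gives

$$f(j)^2\le R_j\big(\mathcal E+D_jf^\top L_jf\big).$$

Since $\sum_{j\in B(i,r)}f^\top L_jf\le2\mathcal E$, a second application yields

$$\mathcal E^2\le\Big(\sum_j\mu(j)R_j\Big)\sum_j\mu(j)\big(\mathcal E+D_jf^\top L_jf\big)\le(1+2\theta)\,\mathcal E\sum_j\mu(j)R_j .$$

This proves the claim. □

We next construct a stopping rule that is controlled by the functions $h_j$. It exploits the fact that $D$ cannot grow quickly along many consecutive steps.

**Lemma 3** (Stopping rule)**.** *There is a randomized stopping time $T\le2\Lambda$ such that, for all agents $x,j$ with $B(x,2\Lambda)\subseteq S_j$,*

$$\mathbb P_x(X_T=j)\le9\,h_j(x)/D_j .$$

*Proof.* Let $q_n=D_{X_{n-1}}/D_{X_n}$, and let $\xi$ be uniform on $(0,1)$ and independent of the walk. Let $T$ be the first $n\ge1$ at which the walk is absorbed or $4(q_1^2+\dots+q_n^2)\ge\xi$. If the walk survives $2\Lambda$ steps, then $q_1\cdots q_{2\Lambda}\ge1/\rho$. The inequality of arithmetic and geometric means gives

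$$q_1^2+\dots+q_{2\Lambda}^2\ge2\Lambda\rho^{-1/\Lambda}\ge2 .$$

Hence $T\le2\Lambda$.

Let $A_n$ be the event that $X_n\neq0$ and $q_1,\dots,q_n<1/2$. Given a trajectory with $X_{n+1}=j$, the probability that $T=n+1$ is at most $\mathbb 1_{A_n}\min\{1,4q_{n+1}^2\}$. Setting $\beta(y)=\min\{D_j/D_y,\,4D_y/D_j\}$, we obtain

$$D_j\,\mathbb P_x(X_T=j)\le\mathbb E_x\sum_{n=0}^{2\Lambda-1}\mathbb 1_{A_n}\,c_{X_nj}\,\beta(X_n). \tag{5}$$

By (1) and (4), every $y\in B(x,2\Lambda-1)$ satisfies

$$c_{yj}\beta(y)\le(h_j-Ph_j)(y)+\beta(y)h_j(y).$$

We bound the contributions of these two terms to (5). The first term is nonnegative, so we may drop the indicators. The sum then telescopes to $h_j(x)-\mathbb E_xh_j(X_{2\Lambda})\le h_j(x)$.

For the second term, put $\lambda_n=\mathbb 1_{A_n}\beta(X_n)/8$. As long as $A_n$ holds, $D_{X_n}$ at least doubles at each step. Thus the values $\mathbb 1_{A_n}\beta(X_n)$ with $D_{X_n}\le D_j/2$ sum to at most $4$, and so do the others. It follows that $\sum_n\lambda_n\le1$. Consider

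$$Y_n=\sum_{l<n}\lambda_lh_j(X_l)+\Big(1-\sum_{l<n}\lambda_l\Big)h_j(X_n).$$

Its increment is $\big(1-\sum_{l\le n}\lambda_l\big)\big(h_j(X_{n+1})-h_j(X_n)\big)$, so by (4) it is a supermartingale up to time $2\Lambda$. The second term therefore contributes at most $8\,\mathbb E_xY_{2\Lambda}\le8h_j(x)$. □

## IV. The error of the local estimate

### A. Sufficient cooperation

The three lemmas combine into our main result.

**Proposition 4** (Bound on the number of rounds)**.** *For every graph, all variances, and every $\varepsilon>0$, the local estimate of radius $t$ is $\varepsilon$-optimal whenever*

$$t\ge300\,\Lambda(\rho)\left\lceil\frac1{\gamma\varepsilon}\right\rceil. \tag{6}$$

*Proof.* Let $n=\lceil1/(\gamma\varepsilon)\rceil$, $r=100\Lambda n$, and $K=r-2\Lambda$. By monotonicity, we may take $t=3r$.

Fix an agent $i$ and draw $k$ uniformly from $\{1,\dots,K\}$. Run the walk from $i$ until it is absorbed or first reaches distance $k$ from $i$. In the second case, continue with the rule of Lemma 3. This procedure visits no agent outside $B(i,r)$. Let $\mu$ be its stopping distribution.

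Let $j\in B(i,r)$, so that $B(i,r)\subseteq S_j$. By (4), $h_j$ evaluated along the walk is a supermartingale until distance $k$ is reached. Lemma 3 and the strong Markov property show that, given $k$, the procedure stops at $j$ with probability at most $9h_j(i)/D_j$. This probability vanishes unless $k$ is within $2\Lambda$ of the distance from $i$ to $j$, which leaves at most $5\Lambda$ values of $k$. Hence

$$\mu(j)\le\theta\,\frac{h_j(i)}{D_j},\qquad \theta:=\frac{45\Lambda}K<\frac1{2n}.$$

Since $h_j\le1$ and $R_jh_j=g_j$, Lemmas 1 and 2 give

$$s_i(t)\le\theta(1+2\theta)\sum_{j\in V}\frac{g_j(i)}{D_j}.$$

The functions $g_j$ do not depend on $i$. We multiply by $m_i$, sum over $i$, and use (3):

$$\gamma\sum_is_i(t)\le\sum_im_is_i(t)\le\theta(1+2\theta)W<\frac Wn\le\gamma\varepsilon W .$$

The result follows from (2). □

**Remark 1** (Comparison with earlier bounds)**.** *The $i$th component of the $t$th gradient or Chebyshev iterate is a linear unbiased estimate built from the measurements within $B(i,t)$. By the Gauss–Markov theorem, the local estimate is at least as accurate. It thus satisfies both (6) and the bounds for those iterations. The latter are smaller when, for instance, $\varepsilon\to0$ on a fixed graph.*

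**Remark 2** (Individual agents)**.** *For nearly regular networks, a shorter argument gives a better constant and controls every agent:*

$$s_i(t)\le\frac{3\rho}{\gamma(t-1)}\,G(i,i),\qquad t\ge2 .$$

*Indeed, the entries of $u=G_{B(i,t)}\mathbf e_i$ sum to at most $1/\gamma$. If $s_i(t)>0$, Lemma 1 provides, at each distance $1,\dots,t-1$ from $i$, an agent $y$ with $u(y)\ge s_i(t)$. The values of $u$ on the neighbors of $y$ sum to at least $D_yu(y)$, and no agent is counted more than three times. Hence $(t-1)s_i(t)\min_yD_y\le3/\gamma$, and we conclude from $G(i,i)\ge1/D_i$.*

### B. Necessary cooperation

We now show that the product in (6) is needed. The result covers nonlinear, biased, and randomized algorithms, with unrestricted messages and full knowledge of the graph.

**Proposition 5** (Lower bound)**.** *Let the noise be Gaussian and homogeneous, with $\gamma=\sigma^2/\nu^2$. Let $0<\varepsilon\le1/2$ and $\gamma\varepsilon\le1/24$. For every integer $p\ge1$ there is a graph with*

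$$\rho\le p^p,\qquad d_{\max}\le3p^{2p+2}\big(1+\gamma^{-1}\varepsilon^{-2}\big),$$

*on which every algorithm needs at least $p/(36\gamma\varepsilon)$ rounds to produce an $\varepsilon$-optimal estimate.*

*Proof.* Here $m_i=\gamma$, and $c_{ij}=1$ on the edges. Let $w=\lfloor1/(12\gamma\varepsilon)\rfloor\ge2$ and $a=\lceil64\gamma p^{p+2}w^2\rceil$. Arrange $8pw$ layers $V_k$ in a cycle. Their sizes are $n_k=ap^{|k|}$ for $|k|\le p$, extended with period $2p$. Join two agents when their layers are equal or consecutive.

An agent of $V_k$ has degree $\bar n_k-1$, where $\bar n_k=n_{k-1}+n_k+n_{k+1}$. For $p=1$ the graph is regular of degree $3a-1$. Otherwise its degrees lie in $[3a,3ap^p]$. The bounds on $\rho$ and $d_{\max}$ follow.

Let $0\le t\le pw-2$, $i\in V_k$, and $B=B(i,t+1)$. This ball consists of fewer than $2pw$ consecutive layers, so $|B|\le N/4$. Let $u$ be the uniform distribution on $V_k$. The vector $\mathbf e_i-u$ is orthogonal to $u$, and both $M$ and $M_B$ multiply it by $\gamma+\bar n_k$. Therefore

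$$G_S(i,i)=\frac{1-1/n_k}{\gamma+\bar n_k}+u^\top G_Su,\qquad S\in\{B,V\}. \tag{7}$$

The Cauchy–Schwarz inequality gives

$$u^\top G_Bu\ge\frac1{\mathbf 1^\top M_B\mathbf 1}\ge\frac4{\gamma N}.$$

In the whole network, inject the current $u$ and send it around the cycle in one direction. Spread it evenly over the edges between consecutive layers, and let every agent discharge $1/N$ to the reference. Thomson's principle, the bound $N\le8wap^{p+1}$, and the choice of $a$ give

$$u^\top Gu\le\frac1{\gamma N}+\frac{8pw}{a^2}\le\frac2{\gamma N}.$$

By (7), it follows that $\sum_is_i(t+1)\ge2/\gamma$.

In each period, all layers but one have $n_k/\bar n_k\le1/p$, so these ratios sum to at most $3$. There are $4w$ periods, and (7) yields

$$\operatorname{tr}(G)\le12w+\frac2\gamma\le\frac2{\gamma\varepsilon}.$$

Thus $\sum_is_i(t+1)\ge\varepsilon\operatorname{tr}(G)$.

After $t$ rounds, the output of agent $i$ can use only measurements within $B$. Give $\bar{\mathbf x}$ a centered Gaussian prior with covariance $\alpha^{-1}I$. The expected squared error of agent $i$ is then at least the posterior variance $(M_B+\alpha I)^{-1}(i,i)$. Summing over $i$ and letting $\alpha\to0$ shows that the estimate is not $\varepsilon$-optimal. Hence at least $pw-1\ge p/(36\gamma\varepsilon)$ rounds are needed. □

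**Corollary 6** (Optimal order)**.** *Under the assumptions of Proposition 5, the number of rounds that the best algorithm needs in the worst case is*

- *$\Theta\big(\Lambda(\rho_0)/(\gamma\varepsilon)\big)$ over the graphs with $\rho\le\rho_0$, for every $\rho_0\ge1$;*
- *$\Theta\big(\log\Delta/(\gamma\varepsilon\log\log\Delta)\big)$ over the graphs with $d_{\max}\le\Delta$, for every $\Delta\ge9(1+\gamma^{-1}\varepsilon^{-2})^2$.*

*Proof.* The upper bounds follow from Proposition 4. For the second one, isolated agents have no excess variance, and $\rho\le\Delta$ once they are removed.

For the first lower bound, take the largest $p$ with $p^p\le\rho_0$, so that $\Lambda(\rho_0)\le2p$. For the second, take the largest $p$ with $p^{2p+2}\le\sqrt\Delta$. The graph of Proposition 5 then has $d_{\max}\le\Delta$, and $(p+1)^{4p+8}>\Delta$ implies $\Lambda(\Delta)\le12p$. □

## V. Algorithms with scalar messages

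Collecting a whole ball may require long messages. In this section, an agent may send only one real number to each neighbor in a round. We first check that the usual iterations cannot have a logarithmic dependence on the degree.

**Example 1** (Polynomial iterations)**.** In this example only, we scale the variances to $\nu^2=1$ and $\sigma^2=2$, and we fix $\varepsilon=1/200$. Suppose that

$$\mathbf x[t]-\mathbf x^*=p(M)(\mathbf x^0-\mathbf x^*),$$

where $p$ is a polynomial of degree at most $t$ with $p(0)=1$. The vector $\mathbf x^0-\mathbf x^*$ has covariance $I-G$ and is uncorrelated with $\mathbf x^*$. The total excess variance is therefore $\sum_\lambda p(\lambda)^2(1-1/\lambda)$, summed over the eigenvalues of $M$.

For $d\ge2$ and $1\le k\le d$, take two $(d-k)$-regular graphs of the same even order, $d$ or $d+1$. Join them by a $k$-regular bipartite graph. The result is $d$-regular with $N\le3d$, and $1+k$ is an eigenvalue of $M$. The squares of the adjacency eigenvalues sum to $Nd$, so at most $12$ of these eigenvalues exceed $d/2$. Hence $\operatorname{tr}(G)\le12+4N/d\le24$, and $\varepsilon$-optimality forces $|p(1+k)|<1/2$.

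For the gradient algorithm, $p(\lambda)=(1-\tau\lambda)^t$ with $\tau<1/(1+d/2)$. Taking $k=1$ gives $t>d/8$.

More generally, suppose that the same $p$ serves all $d$-regular graphs, as in Chebyshev acceleration tuned to the degree. Then $p(2z)$ equals $1$ at $z=0$ and lies in $[-1/2,1/2]$ at $z=1,\dots,\lceil d/2\rceil$. We use a theorem of Ehlich–Zeller and Rivlin–Cheney, in the form given in [15]. If a polynomial takes values in $[b_1,b_2]$ at $0,1,\dots,n$ and its derivative has modulus at least $b$ somewhere in $[0,n]$, then its degree is at least $\sqrt{bn/(b+b_2-b_1)}$. With $b=1/2$, this gives $t\ge\sqrt{d/8}$.

### A. Estimates along short routes

For the rest of the section we also need an upper bound on the relative variances. Every network satisfies it when $\gamma$ is chosen small enough.

**Assumption 1.** *We have $\gamma\le1$, and $\gamma\le\sigma_{ij}^2/\hat\nu^2\le1/\gamma$ on every edge.*

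A unit flow $f$ from $i$ to $0$ defines an unbiased estimate of $\bar x_i$, in which the measured drop along each edge $e$ has weight $f(e)$. Its variance is the energy $\|f\|^2=\sum_ef(e)^2/c_e$, where the sum includes the edges to $0$. If $\phi_i$ is the electrical unit current, then

$$\|f\|^2=G(i,i)+\|f-\phi_i\|^2 . \tag{8}$$

A *route* from $i$ is a walk in $\mathbb G$ that starts at $i$, followed by one step to $0$. We identify a route $\Pi$ with the flow given by its net numbers of crossings, and we write $|\Pi|$ for its number of steps. The *trivial* route goes directly to $0$. All conductances are now at least $\gamma^2$, so $\|\Pi\|\le|\Pi|/\gamma$.

We build random routes from conductances $\tilde c\ge c$, with $\tilde c_{i0}=m_i$, and from a set $C\subseteq V$ of *leaders*. A *leg* is a trajectory of the walk with conductances $\tilde c$, stopped on $C\cup\{0\}$. Let $\pi_j(i)$ be the probability that a leg from $i$ ends at $j$, with $\pi_0(0)=1$. For $j\in C$, let $w_j=\sum_{i\in V}m_i\pi_j(i)$.

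The route from $i$ begins with a leg. If this ends at a leader $j$, we independently draw a second leg ending at $j$, giving a leg $\omega$ from $i'$ the probability $m_{i'}\mathbb P_{i'}(\omega)/w_j$. We follow it backward and then step from $i'$ to $0$. When the starting points $i$ are weighted by $m_i$, the second leg $\omega$ has total weight

$$\sum_im_i\pi_j(i)\,\frac{m_{i'}\mathbb P_{i'}(\omega)}{w_j}=m_{i'}\mathbb P_{i'}(\omega), \tag{9}$$

which is also its weight as a first leg.

**Lemma 7** (Routes through leaders)**.** *Let $f_i$ be the mean flow of the route from $i$. The energies with respect to $\tilde c$ satisfy*

$$\sum_i\|f_i\|_{\tilde c}^2\le\operatorname{tr}(G)+|C|/\gamma .$$

*If one route is drawn from every agent, the expected number that use an edge $e\in E$ is at most $4\tilde c_e/\gamma$.*

*Proof.* Let $G^C$ be the Green matrix of the network $\tilde c$ grounded on $C\cup\{0\}$. A leg from $i$ steps from $y$ to $z$ on average $G^C(i,y)\tilde c_{yz}$ times, and $\sum_im_iG^C(i,y)=\pi_0(y)\le1$. With (9) and $m_i\ge\gamma$, this proves the second claim.

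The mean flow of the first leg is the current of the potential $G^C(i,\cdot)$. Its energy is $G^C(i,i)\le G(i,i)$. Since this potential vanishes on $C\cup\{0\}$, the current is orthogonal to every flow from a leader to $0$.

Let $\psi_j$ be the mean flow of the part of the route after the leader $j$. Put $b=\pi_0+\pi_j\le1$ and $v=\pi_j/b$, with $v=0$ where $b=0$. By the Markov property, on every edge, including those to $0$,

$$w_j\psi_j(z\to y)=\tilde c_{yz}\big(\pi_0(y)\pi_j(z)-\pi_0(z)\pi_j(y)\big)=\tilde c_{yz}\,b(y)b(z)\big(v(z)-v(y)\big).$$

As $\psi_j$ is a unit flow from $j$ to $0$, it follows that

$$w_j\|\psi_j\|_{\tilde c}^2\le\sum_{\{y,z\}}\psi_j(z\to y)\big(v(z)-v(y)\big)=v(j)-v(0)=1 .$$

Orthogonality and convexity now give $\|f_i\|_{\tilde c}^2\le G(i,i)+\sum_{j\in C}\pi_j(i)/w_j$. We sum over $i$ and use $\sum_i\pi_j(i)\le w_j/\gamma$. □

A random version of the reinforcement of Section III makes these routes short.

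**Lemma 8** (Short routes)**.** *Let Assumption 1 hold and let $0<\theta\le1/2$. There are random routes $\Pi_i$, $i\in V$, with at most $\ell$ steps, where $\ell$ is bounded by a universal polynomial in $\log(2\kappa)$ and $1/\theta$, such that*

$$\sum_i\|\mathbb E\Pi_i-\phi_i\|^2=O(\theta/\gamma)\operatorname{tr}(G),\qquad \sum_i\mathbb P(\Pi_i\text{ uses }e)\le\frac8\gamma\quad(e\in E). \tag{10}$$

*Proof.* Let $k=\lfloor\log_2\kappa\rfloor+1$, $a=32k^2$, and $p_y=\min\{1,a/D_y\}$. Take independent variables $Z_y$, equal to $1/p_y$ with probability $p_y$ and to $0$ otherwise. On $E$, set

$$\tilde c_{yz}=c_{yz}(1+\theta Z_y+\theta Z_z).$$

Call $y$ *flat* if $\sum_{z:D_z\le2D_y}P_{yz}\ge1/(2k)$. Call $y$ a *hub* if $Z_y>0$, or if $y$ is flat and $\sum_zP_{yz}Z_z<1/(4k)$.

When $D_z\le2D_y$, the variable $P_{yz}Z_z$ is either constant or at most $2/a$. By Chernoff's bound, the second way of becoming a hub has probability at most $e^{-a/(32k)}\le1/\kappa\le1/D_y$. The expected number of hubs is thus at most $(a+1)W$. Make each hub a leader independently with probability $\theta/(a+1)$, so that $\mathbb E|C|\le\theta W$.

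Draw the routes of Lemma 7 in this random network. On each edge, $\mathbb E\tilde c_e\le(1+2\theta)c_e$ and $(\mathbb Ef_i(e))^2\le\mathbb E[\tilde c_e]\,\mathbb E[f_i(e)^2/\tilde c_e]$. Hence

$$\sum_i\|\mathbb Ef_i\|^2\le(1+2\theta)\big(\operatorname{tr}(G)+\theta W/\gamma\big).$$

By (2), (8), and Lemma 7, these routes satisfy (10). It remains to shorten them.

Read each leg in the direction in which it was generated. Whenever it reaches a hub, skip to its last visit to that hub. Reversing all the skipped closed walks is an involution that preserves both the probability of the leg and the shortened leg. The skipped parts therefore have zero mean flow, and (10) still holds.

To bound the lengths, fix $Z$, put $\zeta=\theta^2\kappa^{-12}$, and let the walk with conductances $\tilde c$ run until it reaches $0$. Since $Z_y\le\kappa$, it is absorbed with probability at least $1/(2\kappa^2)$ at each step.

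Because $2^k>\rho$, any $k$ consecutive steps between agents include one from some $y$ to some $z$ with $D_z\le2D_y$. By a union bound, the original walk survives $k$ steps, all taken from non-flat agents, with probability at most $1/2$. Between non-hubs, the new transition probabilities are

$$\frac{P_{yz}}{1+\theta\sum_{z'}P_{yz'}Z_{z'}},$$

and the denominator is at least $1+\theta/(4k)$ when $y$ is flat. The new walk thus remains among non-hub agents for $k$ steps with probability at most

$$\frac12+\frac1{2(1+\theta/(4k))}\le1-\frac\theta{16k}.$$

Let $L=k\lceil16k\theta^{-1}\log(2\kappa^2/\zeta)\rceil$. Summing over starting times, the probability that the walk ever occupies non-hub agents at $L+1$ consecutive times is at most $\zeta$.

Let $J=\lceil(a+1)\theta^{-1}\log(1/\zeta)\rceil$. Given $Z$, the leaders are independent of this walk. So the probability that it visits $J$ distinct hubs before any leader is also at most $\zeta$. Outside these two events, the shortened leg consists of at most $J+1$ pieces of at most $L+1$ steps each.

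Set $\ell=2(J+1)(L+1)+1$, and replace every route with more than $\ell$ steps by the trivial one. This cannot increase the use of an edge in $E$. To bound the resulting change $\eta_i$ in the mean flow, choose $i$ with probability proportional to $m_i$. By (9), the route before replacement satisfies $\mathbb P(|\Pi|>\ell)\le4\zeta$ and $\mathbb E|\Pi|^4=O(\kappa^8)$. The inequalities of Jensen and Cauchy–Schwarz give

$$\gamma\sum_i\|\eta_i\|^2\le\sum_im_i\|\eta_i\|^2=O\big(\sqrt\zeta\,\kappa^4\gamma^{-2}\big)\sum_im_i=O(\theta)W,$$

where we used $m_i\le\gamma^2\kappa^2/D_i$. Hence (10) is preserved. □

### B. Number of rounds

An estimate along a single route is noisy. Each agent reduces this noise by using the routes of its neighbors.

**Proposition 9** (Scalar messages)**.** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. There is a linear unbiased algorithm, designed from the graph and the variances, in which every agent sends at most one real number to each neighbor per round. It produces an $\varepsilon$-optimal estimate in a number of rounds bounded by a universal polynomial in $\log(2\kappa)$, $1/\gamma$, and $1/\varepsilon$.*

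*Proof.* After rescaling $\varepsilon$, it suffices to obtain a total excess variance $O(\varepsilon)\operatorname{tr}(G)$. Write $[i\to j]$ for the unit flow along one edge. Given unit flows $F_{ij}$ from the neighbors $j$ of $i$ to $0$, define

$$F_i=\frac{m_i}{D_i}[i\to0]+\sum_jP_{ij}\big([i\to j]+F_{ij}\big). \tag{11}$$

The identity $GM=I$ shows that $F_{ij}=\phi_j$ gives $F_i=\phi_i$. In general, therefore,

$$F_i-\phi_i=\sum_jP_{ij}(F_{ij}-\phi_j). \tag{12}$$

The choice $F_{ij}=[j\to0]$ gives a flow $\chi_i$, whose estimate takes one round to compute. Its energy is

$$\|\chi_i\|^2=\frac1{D_i}+\sum_j\frac{P_{ij}^2}{m_j}\le\frac2{\gamma D_i}.$$

Let $\delta=\gamma\varepsilon$ and apply Lemma 8 with $\theta=\delta^2$. Put

$$q=\lceil\ell^2/(\gamma^2\varepsilon)\rceil,\qquad Q=\lceil48q/\gamma+\log_2(\kappa q\ell)\rceil .$$

Draw $q$ copies of every $\Pi_j$, all independently, each with its own random network. Let $\Psi_j$ be the average of the copies of $\Pi_j$. Call an edge of $E$ overloaded if more than $Q$ routes use it. Replace every route that uses an overloaded edge by the trivial one, and call the new averages $\Psi_j'$.

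Given one route, the number of other routes on any of its edges in $E$ is a sum of independent indicators with mean at most $8q/\gamma\le Q/6$. By Chernoff's bound, the route is replaced with probability at most $\ell2^{-Q}\le1/(\kappa q)$. Convexity gives

$$\mathbb E\|\Psi_j'-\Psi_j\|^2\le\frac{(2\ell/\gamma)^2}{\kappa q}\le\frac{4\varepsilon}\kappa .$$

In (11), choose $F_{ij}=\chi_j$ if $D_j>D_i/\delta$, and $F_{ij}=\Psi_j'$ otherwise. We split (12) into four sums and bound their expected squared norms. The last three run over the neighbors with $D_j\le D_i/\delta$.

- The terms $\chi_j-\phi_j$, with $D_j>D_i/\delta$, contribute at most $2\varepsilon/D_i$, by convexity and (8).
- The terms $\Psi_j'-\Psi_j$ contribute at most $4\varepsilon/\kappa\le4\varepsilon/D_i$.
- The terms $\Psi_j-\mathbb E\Pi_j$ are independent and centered. They contribute at most $\sum_jP_{ij}^2\,\ell^2/(\gamma^2q)\le\varepsilon/D_i$.
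- For the terms $\mathbb E\Pi_j-\phi_j$ we have $P_{ij}\le P_{ji}/\delta$. Summed over $i$, they contribute at most $\delta^{-1}\sum_j\|\mathbb E\Pi_j-\phi_j\|^2=O(\varepsilon)\operatorname{tr}(G)$.

By (2), some realization of the routes has $\sum_i\|F_i-\phi_i\|^2=O(\varepsilon)\operatorname{tr}(G)$. We fix such a realization, which has the required accuracy by (8).

The estimate along a route is computed by one traveling number. It starts as the absolute measurement of the last agent and moves backward, adding the signed relative measurement of each edge. No edge is used by more than $Q$ of the final routes, so all these numbers can advance one step in $Q$ rounds, on a fixed schedule. Two more rounds evaluate the estimates given by $\chi_j$ and by (11). The total is at most $Q\ell+2$ rounds. □

## VI. Conclusion and future work

This note has shown that, on networks of large degree, the distance over which agents must cooperate is much smaller than the condition number suggests. For fixed $\gamma$ and $\varepsilon$, it is controlled by the ratio between the largest and smallest weighted degrees, through the slowly growing function $\Lambda$. Under the assumptions of Corollary 6, the bound is optimal up to a universal constant.

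With scalar messages, we have proved only a polylogarithmic dependence on the degree. The exponents are large and the routes are computed offline, so Proposition 9 is an asymptotic statement. It remains open whether scalar messages can attain (6), and whether the offline design can be avoided. The optimal number of rounds when the degree is below the threshold of Corollary 6 is also left to be determined.
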